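\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lmargin=3cm, rmargin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Likelihood bounds for determinantal point processes\\
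without operator inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) are models for repulsive point
patterns. Their likelihood is normalized by a determinant that is hard to
compute: that of a large matrix on a finite domain, and that of an integral
operator on a continuous one. Bardenet and Titsias enclosed this constant
between two explicit bounds built from a few pseudo-inputs. Their proof, and
the shorter ones now available for matrices, compare the kernel with a
low-rank approximation. We give a proof, for both kinds of domain, that needs
no such comparison. It rests on one Gram--Schmidt step and involves only
finite Gram determinants, up to a final limit of real numbers. In the
continuous case, the upper and lower bounds turn out to be a single
inequality between two subspaces, used in both orders.
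\end{abstract}

\section{Introduction}
\label{s:intro}

Determinantal point processes (DPPs) are random configurations in which
similar points are unlikely to appear together. They go back to
\cite{Mac75}; see \cite{HKPV06,KuTa12} for surveys. Fitting a DPP with
likelihood kernel $L$ calls for the normalizing constant $\det(\cI+\cL)$,
where $\cL$ is the matrix or operator defined by $L$. The main result of
Bardenet and Titsias \cite[Propositions 1 and 2]{BaTi15} is a pair of bounds
on this constant that can be evaluated without diagonalizing $\cL$. These
bounds use pseudo-inputs, as do sparse Gaussian processes \cite{Tit09}.

The proof in \cite{BaTi15} combines a Schur complement, the determinantal
inequality of Seiler and Simon \cite{SeSi75}, Fredholm's series, and a matrix
determinant lemma for operators. For matrices, shorter arguments are known.
The simplest we are aware of use the monotonicity of eigenvalues
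\cite{ABW21}, or a factorization of the determinant or the concavity of its
logarithm \cite{VKP21,KaHi26}. To reach the continuous case along any of
these lines, one has to
\begin{enumerate}
\item introduce a finite-rank operator $\cQ$ and show that $\cL-\cQ$ is a
positive operator;
\item compare $\det(\cI+\cL)$ with $\det(\cI+\cQ)$, by a theorem on compact
or trace-class operators;
\item reduce $\det(\cI+\cQ)$ to the determinant of a small matrix.
\end{enumerate}

In this paper, we prove the same bounds without these three steps. We attach
two numbers, a volume ratio and a trace, to each finite-dimensional subspace
of the feature space of $L$. The pseudo-inputs span one subspace, and the
first few eigenfunctions of $\cL$ span another. For both, the two numbers are
read off from the definition, and we compare the two subspaces through their
sum. The tools are classical. Our contribution is this way of combining them,
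which we have not found in earlier work.

Section~\ref{s:finite} contains our only lemma and treats finite sets.
Section~\ref{s:continuous} treats continuous domains, and uses nothing from
Section~\ref{s:finite} but the lemma. In Section~\ref{s:discussion}, we take
stock of what the proof uses.

\section{DPPs over finite sets}
\label{s:finite}

\subsection{Definition and likelihood}

Throughout, $L$ is a real symmetric kernel on $\mathbb{R}^d$ whose Gram
matrices are positive semidefinite. For finite sets $\mathcal{A}$ and
$\mathcal{B}$, write
$\bL_{\mathcal{A}\mathcal{B}}=((L(\bx,\by)))_{\bx\in\mathcal{A},\by\in\mathcal{B}}$
and $\bL_{\mathcal{A}}=\bL_{\mathcal{A}\mathcal{A}}$. Given items
$\cY=\{\bx_1,\dots,\bx_n\}$, put $\bL=\bL_\cY$. The DPP with likelihood
kernel $L$ gives each $Y\subseteq\cY$ the probability
$\det\bL_Y/\det(\bL+\bI)$.

Fix pseudo-inputs $\cZ=\{\bz_1,\dots,\bz_m\}\subset\mathbb{R}^d$. They are
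arbitrary, except that $\bL_\cZ$ must be invertible for the bounds to be
defined. Set $\bQ=\bL_{\cY\cZ}\bL_\cZ^{-1}\bL_{\cZ\cY}$.

The argument of \cite[Section 3.2]{ABW21} runs as follows. By the Schur
complement criterion, $\bL-\bQ$ is positive semidefinite. By Weyl's
monotonicity theorem, a consequence of the min--max principle, the ordered
eigenvalues of $\bL$ then dominate those of $\bQ$, and the two determinants
are compared factor by factor. The proof below uses neither the positivity of
$\bL-\bQ$ nor any eigenvalue.

\subsection{Nonspectral bounds on the likelihood}

\begin{prop}[Bardenet and Titsias \cite{BaTi15}]
\label{p:finite}
\begin{equation}
\frac{e^{-\tr(\bL-\bQ)}}{\det(\bQ+\bI)}
\leq \frac{1}{\det(\bL+\bI)}
\leq \frac{1}{\det(\bQ+\bI)}.
\label{e:finite}
\end{equation}
\end{prop}

Consider a real inner product space $(\cH,\langle\cdot,\cdot\rangle)$ that
also carries a symmetric bilinear form $b$, with $b(f,f)\geq0$ for all $f$.
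For a subspace $S$ with basis $f_1,\dots,f_k$, let
$\bA=((\langle f_i,f_j\rangle))$ and $\bB=((b(f_i,f_j)))$, and define
\begin{equation}
D(S)=\frac{\det(\bA+\bB)}{\det\bA},\qquad \tau(S)=\tr(\bA^{-1}\bB),
\label{e:def}
\end{equation}
with $D(\{0\})=1$ and $\tau(\{0\})=0$. These numbers depend only on $S$,
since a change of basis replaces $\bA,\bB$ by $\bP^T\bA\bP,\bP^T\bB\bP$ for
an invertible $\bP$.

\begin{lemma}
\label{l:step}
If $S\subseteq V$ are finite-dimensional subspaces of $\cH$, then
$$ D(S)\leq D(V)\leq D(S)\,e^{\tau(V)-\tau(S)}. $$
\end{lemma}

\begin{proof}
Adding one dimension at a time, we may assume $V=S+\mathbb{R}u$, where $u$ is
a unit vector orthogonal to $S$. Use an orthonormal basis of $S$, followed by
$u$. Then $\tau(V)-\tau(S)=b(u,u)$, while $D(S)$ and $D(V)$ are Gram
determinants for the inner product $[f,g]=\langle f,g\rangle+b(f,g)$.

Let $g$ be the orthogonal projection of $u$ on $S$ for $[\cdot,\cdot]$.
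Replacing $u$ by $u-g$ preserves the Gram determinant and makes the Gram
matrix block diagonal, so $D(V)=D(S)\,[u-g,u-g]$. Finally,
\[
1\leq 1+\|g\|^2=\|u-g\|^2\leq [u-g,u-g]\leq [u,u]=1+b(u,u)\leq e^{b(u,u)}.
\qedhere
\]
\end{proof}

This is the classical ``base times height'' argument behind Hadamard's
inequality; see \cite[Chapter 7]{HoJo12} for inequalities of this family. The
squared heights are Cholesky pivots, which are also used in \cite{BSM23} to
bound log-determinants of kernel matrices.

\begin{proof}[Proof of Proposition~\ref{p:finite}]
Factor $\bL_{\cY\cup\cZ}$, to get vectors $k_\bx\in V=\mathbb{R}^{n+m}$ with
$k_\bx^Tk_\by=L(\bx,\by)$ for $\bx,\by\in\cY\cup\cZ$. Let $\bPhi$ have
columns $k_{\bx_1},\dots,k_{\bx_n}$, so that $\bPhi^T\bPhi=\bL$. Take
$b(f,g)=f^T\bPhi\bPhi^Tg$ and $S=\Span(k_{\bz_1},\dots,k_{\bz_m})$. The
matrix $\bA^{-1}\bB$ is $\bPhi\bPhi^T$ for the canonical basis of $V$, and
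$\bL_\cZ^{-1}\bL_{\cZ\cY}\bL_{\cY\cZ}$ for the basis $(k_{\bz_j})$ of $S$.
Exchanging two rectangular matrices $\bM$ and $\bN$ changes neither
$\det(\bI+\bM\bN)$ nor $\tr(\bM\bN)$, so
$$
D(V)=\det(\bL+\bI),\quad \tau(V)=\tr\bL,\quad
D(S)=\det(\bQ+\bI),\quad \tau(S)=\tr\bQ.
$$
Taking reciprocals in Lemma~\ref{l:step} gives \eqref{e:finite}.
\end{proof}

\section{The case of continuous DPPs}
\label{s:continuous}

\subsection{Definition}

Let $\mu$ be a Borel measure on $\mathbb{R}^d$, let $L$ be measurable, and
write $\cL f(\bx)=\int L(\bx,\by)f(\by)\,d\mu(\by)$. As in \cite{BaTi15}, the
self-adjoint operator $\cL$ on $L^2(\mu)$ is assumed to be trace-class, with
trace equal to the integral of the diagonal of $L$. Denote its nonzero
eigenvalues, repeated according to multiplicity, by
$\lambda_1,\lambda_2,\dots$, and choose corresponding real orthonormal
eigenfunctions $\phi_1,\phi_2,\dots$. The assumption on the trace and the
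definition of the Fredholm determinant read
\begin{equation}
t:=\int L(\bx,\bx)\,d\mu(\bx)=\sum_i\lambda_i<\infty,
\qquad
\det(\cI+\cL)=\prod_i(1+\lambda_i).
\label{e:setting}
\end{equation}
The DPP has Janossy densities $\det((L(\bx_i,\bx_j)))/\det(\cI+\cL)$ with
respect to the powers of $\mu$.

We work in the reproducing kernel Hilbert space $\cH$ of $L$ \cite{Aro50}.
This is a Hilbert space of functions on $\mathbb{R}^d$ in which the sections
$L(\bx,\cdot)$ span a dense subspace, and
$f(\bx)=\langle f,L(\bx,\cdot)\rangle$ for all $f\in\cH$ and all $\bx$. Its
elements are measurable, as pointwise limits of sequences of linear
combinations of sections.

The two subspaces used below are familiar. Compressions to a span of kernel
sections, and the fact that they decrease determinants and traces, appear in
the work of Fanuel and Bardenet on continuous DPPs \cite{FaBa21}. The
functions $h_i$ correspond to the eigenfunction inducing features of
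\cite{BRW19}. Projection methods for Fredholm determinants are analyzed in
\cite[Section 5]{Bor10}, through perturbation bounds in trace norm.

\subsection{Nonspectral bounds on the likelihood}

\begin{prop}[Bardenet and Titsias \cite{BaTi15}]
\label{p:continuous}
With $\bPsi_{ij}=\int L(\bz_i,\bx)L(\bx,\bz_j)\,d\mu(\bx)$,
\begin{equation}
\frac{\det\bL_\cZ}{\det(\bL_\cZ+\bPsi)}\,
e^{-\int L(\bx,\bx)d\mu(\bx)+\tr(\bL_\cZ^{-1}\bPsi)}
\leq\frac{1}{\det(\cI+\cL)}
\leq\frac{\det\bL_\cZ}{\det(\bL_\cZ+\bPsi)}.
\label{e:continuous}
\end{equation}
\end{prop}

\begin{proof}
If $u_1,\dots,u_k$ are orthonormal in $\cH$, Bessel's inequality applied to
$L(\bx,\cdot)$ gives $\sum_i u_i(\bx)^2\leq L(\bx,\bx)$, so
$\sum_i\int u_i^2\,d\mu\leq t$. Thus $\int f^2d\mu\leq t\|f\|^2$ on $\cH$,
the form $b(f,g)=\int fg\,d\mu$ is well defined, and $\tau(V)\leq t$ for
every finite-dimensional $V$. For \emph{any} two finite-dimensional subspaces
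$S,S'$ of $\cH$, Lemma~\ref{l:step} therefore yields
\begin{equation}
D(S')\leq D(S+S')\leq D(S)\,e^{t-\tau(S)}.
\label{e:key}
\end{equation}

Our first subspace is $S_\cZ=\Span(L(\bz_1,\cdot),\dots,L(\bz_m,\cdot))$.
Here $\bA=\bL_\cZ$ and $\bB=\bPsi$, so
$$
D(S_\cZ)=\frac{\det(\bL_\cZ+\bPsi)}{\det\bL_\cZ},\qquad
\tau(S_\cZ)=\tr(\bL_\cZ^{-1}\bPsi).
$$

Our second subspace is $E_N=\Span(h_1,\dots,h_N)$, where $h_i\in\cH$ is the
Riesz representative of the bounded linear form
$f\mapsto\int f\phi_i\,d\mu$. Taking $f=L(\bx,\cdot)$ shows that
$h_i(\bx)=\cL\phi_i(\bx)$, so $h_i=\lambda_i\phi_i$ $\mu$-almost everywhere.
Hence $\langle h_i,h_j\rangle=\int h_j\phi_i\,d\mu=\lambda_i\delta_{ij}$ and
$b(h_i,h_j)=\lambda_i^2\delta_{ij}$. In particular $h_1,\dots,h_N$ are
linearly independent, and
$$
D(E_N)=\prod_{i\leq N}(1+\lambda_i),\qquad \tau(E_N)=\sum_{i\leq N}\lambda_i.
$$

Now apply \eqref{e:key} to these two subspaces, in both orders:
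$$
D(E_N)\leq D(S_\cZ)\,e^{t-\tau(S_\cZ)},\qquad
D(S_\cZ)\leq D(E_N)\,e^{t-\tau(E_N)}.
$$
Let $N$ increase to the number of nonzero eigenvalues, finite or not. By
\eqref{e:setting}, $D(E_N)\to\det(\cI+\cL)$ and $\tau(E_N)\to t$. We obtain
$$ D(S_\cZ)\leq\det(\cI+\cL)\leq D(S_\cZ)\,e^{t-\tau(S_\cZ)}, $$
and taking reciprocals gives \eqref{e:continuous}.
\end{proof}

\section{Discussion}
\label{s:discussion}

We have derived the bounds of \cite{BaTi15} from one fact: a height is at
least $1$ and at most the length of the corresponding edge. For matrices, the
arguments of \cite{ABW21,VKP21,KaHi26} are about as short once the theorems
they quote are granted, and the gain is that no matrix inequality has to be
quoted. The larger gain is in the continuous case, where the operator $\cQ$
disappears, along with the three steps listed in Section~\ref{s:intro}.
Besides the lemma, that proof uses the reproducing property, Bessel's
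inequality and the Riesz representation theorem. It uses no property of the
Fredholm determinant other than its definition \eqref{e:setting}, not even
continuity or multiplicativity.

No generality is lost. The kernel need not be continuous, the pseudo-inputs
may lie outside the support of $\mu$, and $\bPsi$ may be singular. The
measure need not have a density either, so Proposition~\ref{p:finite} is also
the special case of Proposition~\ref{p:continuous} where $\mu$ is the
counting measure of $\cY$. Lemma~\ref{l:step} and the proof of
Proposition~\ref{p:continuous} thus suffice for both results.

Finally, Lemma~\ref{l:step} says that $D$ is nondecreasing and $De^{-\tau}$
is nonincreasing under inclusion. Adding pseudo-inputs can therefore only
tighten both sides of \eqref{e:continuous}, which is convenient for the
retrospective Markov chain Monte Carlo sampler of \cite{BaTi15}. For the
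variational lower bound of sparse Gaussian processes, this monotonicity goes
back to \cite{Tit09}.

\end{document}
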